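# The Price of Clipping the Action Sampling Probabilities of Tabular RLSVI

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation after a trial calls for action sampling probabilities (ASPs) that are known and bounded away from zero. Xu, Yan and Murphy obtain known ASPs for Randomized Least Squares Value Iteration (RLSVI) by approximating its implicit, history-dependent ones. They suggest clipping them at a level $\gamma$ and leave the effect on regret open. For tabular RLSVI with two actions and fixed tuning parameters, we show that accurate ASPs, a positive floor and high reward can be incompatible. For every sufficiently long horizon $H$, we construct a deterministic, time-inhomogeneous MDP with two states. In it, any algorithm with ASPs at least $\gamma$ earns a long-run reward per step of at most its largest per-step root-mean-square ASP error, plus an arbitrarily small constant. This bound is tight. RLSVI earns nearly $1$ per step, and flipping its actions with probability $\gamma$ earns nearly $1-\gamma$. Clipping its ASPs earns nearly $\gamma$, the least that the floor permits.

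We then consider deterministic MDPs with $S$ states, binary rewards, action gaps at most one and a unique optimal action sequence. Flipping has long-run regret at most $\gamma H$ per episode. Clipping has worst-case long-run regret $\Omega(\min\{H,\gamma H^2,\gamma H\sqrt S\})$, measured as a lower limit. This order is exact when $\gamma<1/(4H^2)$ or $S\ge\min\{H,1/\gamma\}^2$.

## 1 Introduction

When a reinforcement learning algorithm assigns treatments in a clinical trial, its data must later support offline policy evaluation. Importance sampling estimators divide by the ASPs of the deployed algorithm (Jiang & Li, 2016). The analyst therefore needs these probabilities to be recorded and not too small.

RLSVI (Osband et al., 2016) meets neither requirement. It draws a random value function and acts greedily on it for a whole episode. Its ASPs are integrals over that draw, conditioned on the actions already taken. Xu, Yan and Murphy approximate these integrals with $M$ particles and sample actions from the approximation. They call the method RLSVI-IS, and their worst-case bound on its per-step squared ASP error is $O(2^H/M)$ for two actions. For the second requirement they propose clipping, and they ask how it affects regret. They also propose more accurate Bayesian computation as future work.

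A floor $\gamma$ can be imposed in two natural ways. One can *clip* the ASPs to $[\gamma,1-\gamma]$, or one can *dither*, flipping each action of RLSVI with probability $\gamma$. For several contextual bandit algorithms, both preserve regret rates against the best policy that obeys the floor (Yao et al., 2021).

In an MDP the two can behave very differently. After clipping forces a mistake, the implicit ASP conditions on the sampled value function having preferred that mistake. With ample data this is a large deviation. Its likeliest cause may be an overestimate at a rarely visited state-action pair beyond the mistake, and the agent then gives up real reward to reach that pair. One would expect the resulting visits to end the pursuit. Our constructions prevent this: either there are too many such pairs, or the floor itself diverts the agent before it arrives.

The closest earlier work concerns agents that treat their own actions as evidence. Ortega et al. (2021) call this self-delusion, and Swamy et al. (2022) analyze it in imitation learning. In their settings an expert sees a context hidden from the learner. Here nothing about the environment is hidden, the learner refits on its own data, and its value estimates converge to the truth. Our $\gamma H^2$ upper bound uses the compounding-error argument of Ross & Bagnell (2010). Ross et al. (2011) remove a factor $H$ when the expert recovers quickly from mistakes. We show that RLSVI's implicit policy can fail to recover even when immediate recovery is always available. Phan et al. (2019) and Qin et al. (2022) study approximation error in Thompson sampling for bandits, where there is no conditioning within an episode.

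**Our contribution.** For tabular RLSVI with two actions and any fixed tuning parameters, we prove the following.

- In a two-state MDP with a long horizon, *every* algorithm with a floor obeys a tight trade-off between reward and per-step ASP accuracy (Theorem 1). Thus no method of computation can extend the accuracy guarantee of Xu et al. to floored ASPs while always keeping high reward.
- In deterministic MDPs with action gaps at most one, clipping can cost a factor of order $\min\{H,\sqrt S,1/\gamma\}$ more than dithering in the long run (Theorem 2). We give matching upper bounds for large $S$ and, with binary rewards and a unique optimal action sequence, for small $\gamma$ (Theorem 3).

## 2 Problem Formulation

We consider episodic MDPs with $S$ states, actions $\{0,1\}$, horizon $H$, a fixed initial state and deterministic rewards in $[0,1]$. Transitions and rewards may depend on the step. Let $\mathcal D_i$ be the data before episode $i$, and let $\mathcal D_{i,h}$ be the data available when action $A_{i,h}$ is chosen.

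An *edge* is a reachable triple $e=(h,s,a)$. Its *gap* is $V_h^*(s)-Q_h^*(s,a)$, and $n_e$ is its number of visits in $\mathcal D_i$. Let $v_N$ be the expected total reward over $N$ episodes, divided by $NH$. With $\mathrm{Reg}(N)$ the expected regret, define
$$\rho=\liminf_{N\to\infty}\mathrm{Reg}(N)/N,\qquad \bar\rho=\limsup_{N\to\infty}\mathrm{Reg}(N)/N .$$

### 2.1 Randomized Least Squares Value Iteration

We use Algorithm 1 of Xu et al. with one-hot features and fixed $\lambda,\sigma>0$. Put $\kappa=\lambda\sigma^2$. Going backward in $h$, the algorithm draws
$$\theta_e=\frac{n_e}{n_e+\kappa}\,y_e+\frac{\sigma}{\sqrt{n_e+\kappa}}\,Z_e. \tag{1}$$
The $Z_e$ are independent standard normal variables. The target $y_e$ is the average of $r_e+\max_a\theta_{(h+1,s',a)}$ over the observed successors $s'$ of $e$, with $\theta=0$ at step $H+1$. A draw $\theta$, also called a *particle*, *votes* for its greedy action.

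**Action sampling probabilities.** The implicit ASP of RLSVI is
$$p_{i,h}(a)=\mathbb P\big(\theta\text{ votes for }a\text{ at }S_{i,h}\ \big|\ \theta\text{ votes for }A_{i,k}\text{ at }S_{i,k}\text{ for all }k<h\big),$$
where the data are fixed and only $\theta$ is random. It is defined for every history because $\theta$ has a positive density.

For a general algorithm, let $\hat b_{i,h}$ be the probability vector from which $A_{i,h}$ is drawn. It may depend on internal randomness, so we also set $b_{i,h}=\mathbb E[\hat b_{i,h}\mid\mathcal D_{i,h}]$. We use the squared distance of Xu et al., averaged over episodes and maximized over steps:
$$\mathcal E_N=\max_h\frac1N\sum_{i=1}^N\mathbb E\sum_a\big(\hat b_{i,h}(a)-p_{i,h}(a)\big)^2 .$$

## 3 Clipped and Dithered RLSVI-IS

Fix $\gamma\in(0,1/2)$. An algorithm is **$\gamma$-floored** if $b_{i,h}(a)\ge\gamma$ always. It is a **$\gamma$-clipping** of RLSVI if, in addition, $|b_{i,h}(a)-p_{i,h}(a)|\le\gamma$ always. Truncating $p$ to $[\gamma,1-\gamma]$ gives a $\gamma$-clipping, as does using $(1-2\gamma)p+\gamma$.

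**Clipping with particles.** RLSVI-IS draws $M$ particles in each episode and discards those that disagree with an action taken. It estimates $p$ by the vote share $\hat p$ among the survivors. Once $\hat p$ is truncated, an action can eliminate every particle. To keep estimating the same ASP, one can then *refill*: draw from (1) until $M$ particles agree with the episode so far. This may take very many draws.

**Proposition 1.** *For every $M\ge1$, RLSVI-IS with truncation and refilling is a $\gamma$-clipping.*

**Dithering with particles.** Let $\psi_{m,h}(a)$ be $1-\gamma$ if particle $m$ votes for $a$ at step $h$, and $\gamma$ otherwise. *Dithered RLSVI-IS* samples from
$$\hat b_{i,h}(a)=\frac{\sum_{m=1}^M\psi_{m,h}(a)\prod_{k<h}\psi_{m,k}(A_{i,k})}{\sum_{m=1}^M\prod_{k<h}\psi_{m,k}(A_{i,k})}. \tag{2}$$
These ASPs are explicit and lie in $[\gamma,1-\gamma]$. Their product over an episode telescopes. The algorithm therefore has the law of following one random particle and flipping each action with probability $\gamma$. This is the standard conversion of a mixed strategy into a behavior strategy (Kuhn, 1953).

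**Proposition 2.** *In every tabular MDP with gaps at most $\Delta$, dithered RLSVI-IS with any fixed $M$ has $\bar\rho\le\gamma H\Delta$.*

No floored algorithm does better in the worst case, as a one-state MDP with rewards $\Delta$ and $0$ shows for $\Delta\le1$.

## 4 ASP Distance and Regret Analysis

### 4.1 Implicit ASPs after a mistake

In a deterministic MDP, an episode is a path $\tau$ of $H$ edges with return $r(\tau)$. We identify a prefix $u$ with its action sequence. Let $q_i(u)$ be the probability that the greedy path of a draw from (1) begins with $u$. The implicit ASP is then $q_i(ua)/q_i(u)$. Define
$$J_i(\tau)=\min\Big\{\sum_en_ew_e^2:\ \tau\text{ is a longest path for the edge weights }r+w\Big\},$$
and let $J_i(u)$ be the minimum of $J_i(\tau)$ over paths extending $u$. This is a weighted inverse shortest path problem (Burton & Toint, 1992). It arises because RLSVI plans with perturbed rewards, a viewpoint also used by Russo (2019).

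**Lemma 1.** *In a deterministic MDP, for every dataset $\mathcal D_i$ and prefix $u$,*
$$\big|2\sigma^2\log q_i(u)+J_i(u)\big|\le C_0\,i^{3/4}, \tag{3}$$
*where $C_0$ is polynomial in $S$ and $H$ for fixed $\lambda,\sigma$.*

We use two elementary bounds on $J_i$. If $r(\tau')-r(\tau)\ge\Delta>0$, every $w$ feasible for $\tau$ has $\sum_{e\in\tau\triangle\tau'}|w_e|\ge\Delta$. By Cauchy–Schwarz, the minimizer satisfies
$$J_i(\tau)\ \ge\sum_{e\in\tau\triangle\tau'}n_ew_e^2\ \ge\ \Delta^2\Big/\sum_{e\in\tau\triangle\tau'}\frac1{n_e}. \tag{4}$$
If $\tau$ is a best path through an edge $e$ and falls short of the optimum by $\Delta$, then raising only $w_e$ gives
$$J_i(\tau)\le\Delta^2n_e. \tag{5}$$

Call $a$ **forced** after $u$ if $J_i(ua)>J_i(u)+i^{4/5}$. At most one action is forced after any prefix. The following facts hold almost surely for a $\gamma$-clipping in a deterministic MDP.

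- **(F1)** By the martingale strong law, the number of episodes $i\le N$ in which an event occurs is the sum of its conditional probabilities given $\mathcal D_i$, plus $o(N)$. In particular, every edge eventually has $n_e\ge\gamma^Hi/2$.
- **(F2)** By (3), a forced action has $p=o(1)$ uniformly. It is therefore taken with probability $\gamma+o(1)$.
- **(F3)** For large $i$, the first suboptimal action of an episode is forced. Indeed, $J_i$ is zero before that action, and by (4) and (F1) it is at least a positive multiple of $i$ afterward.

### 4.2 The trade-off between accuracy and reward

The following MDP has states $G$ and $B$ and starts in $G$. Actions not listed leave the state unchanged.

| Steps | Transition | Reward |
|---|---|---|
| $1,\dots,\ell$ | action 1 moves $G\to B$ (a *slip*) | $0$ |
| $\ell+1$ | action 0 moves $B\to G$ (a *recovery*) | $\mathbb 1\{s=G\}$ |
| next $W$ steps | none | $\mathbb 1\{s=G\}$ |
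| last $T$ steps | action 0 moves $B\to G$ | $0$ |

The return is $W+1$ without a slip, $W$ after a recovery, and $0$ otherwise. A floored algorithm uses the final edge $e^\dagger=(H,B,1)$ with probability at most $(1-\gamma)^T$. For large $T$, a slip is therefore explained more cheaply by overvaluing $e^\dagger$ than by any value function that recovers.

**Theorem 1.** *Fix $\gamma\in(0,1/2)$, $\delta\in(0,1/4)$ and $\lambda,\sigma>0$. There are $H_0=O(\gamma^{-2}\delta^{-1}\log^2\frac1{\gamma\delta})$ and $C=C(\gamma,\delta,\lambda,\sigma)$ with the following property. For every $H\ge H_0$, one can choose $\ell,W,T$ so that every $\gamma$-floored algorithm satisfies*
$$v_N\le\sqrt{\mathcal E_N/2}+\delta+H^C/N\qquad\text{for all }N. \tag{6}$$
*In the same MDP:*

*(a) Every $\gamma$-clipping has $v_N\le\gamma+\delta+H^C/N$, and every $\gamma$-floored algorithm has $v_N\ge\gamma-\delta$.*

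*(b) The value of $\liminf_N v_N$ is at least $1-\delta$ for RLSVI, at least $1-\gamma-\delta$ for dithered RLSVI-IS, and at least $1/2-\delta$ for uniformly random actions.*

*(c) For each $x\in[\gamma,1-\gamma]$, some $\gamma$-floored algorithm has $\mathcal E_N\le2x^2$ and $v_N\ge x-\delta$ for all $N$.*

Part (c) shows that (6) is tight up to $2\delta$ in the limit. The natural floored version of the guarantee of Xu et al. would be $\mathcal E_N=O(\gamma^2+2^H/M)$. By (6), any floored algorithm achieving it earns only $O(\gamma)+\delta$ per step here, once $M$ and $N$ are large. Conversely, dithered RLSVI-IS has $\liminf_N\mathcal E_N\ge2(1-\gamma-2\delta)^2$ for every $M$.

### 4.3 The price of clipping when every mistake is cheap

The MDP above has one very costly decision. We now exclude such decisions. Let $\mathcal M(S,H)$ be the class of deterministic MDPs with at most $S$ states, rewards in $\{0,1\}$, gaps at most one, and a unique optimal action sequence. Dithering has $\bar\rho\le\gamma H$ throughout this class.

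**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $\lambda,\sigma>0$.*

*(a) For all $S,H$ and $\gamma\in(0,1/2)$, there is an MDP in $\mathcal M(S,H)$ in which every $\gamma$-clipping has*
$$\rho\ge c\min\{H,\ \gamma H^2,\ \gamma H\sqrt S\}.$$

*(b) If $\gamma\le1/15$ and $H\ge4\gamma^{-1}\log(1/\gamma)$, there is an MDP in $\mathcal M(2,H)$ in which every $\gamma$-clipping has $\rho\ge cH/\log(1/\gamma)$.*

In these examples every state offers an action with reward one, so even the myopic policy is optimal.

**Theorem 3.** *Every $\gamma$-clipping satisfies the following.*

*(a) In every tabular MDP, $\bar\rho\le\min\{H,\gamma H^2\}$.*

*(b) If $\gamma<1/(4H^2)$, then $\rho\le3\gamma H\sqrt S$ in every MDP in $\mathcal M(S,H)$.*

Together these give the worst-case value of $\rho$ over $\mathcal M(S,H)$.

| Regime | Clipping | Dithering |
|---|---|---|
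| $\gamma<1/(4H^2)$ | $\Theta(\gamma H\min\{H,\sqrt S\})$ | $\gamma H$ |
| $S\ge\min\{H,1/\gamma\}^2$ | $\Theta(\min\{H,\gamma H^2\})$ | $\gamma H$ |
| $S\ge2$, with $\gamma,H$ as in Theorem 2(b) | between $cH/\log(1/\gamma)$ and $H$ | $\gamma H$ |

## 5 A Numerical Example

The effect appears at moderate parameter values. Take $\gamma=0.2$ and the MDP of Section 4.2 with $\ell=15$, $W=100$ and $T=80$. Then $H=196$, the number of decision times per dyad in the testbed of Xu et al.

Consider any $\gamma$-clipping. By (F2) and (F3), the slip probability at each step tends to $0.2$. Every edge in the first 16 steps thus has long-run frequency at least $0.2\cdot0.8^{15}>0.007$. For a prefix $u$ of length 15 containing a slip, compare recovery with never slipping in (4), and apply (5) to $e^\dagger$. For large $i$,
$$J_i(u0)\ge\frac{0.007}{32}\,i>2.1\cdot10^{-4}\,i,\qquad J_i(u)\le\big(101^2\cdot0.8^{80}+o(1)\big)i<1.9\cdot10^{-4}\,i .$$
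Recovery is therefore forced, and its probability tends to $0.2$. Under dithering it tends to $0.8$, by Lemma 2 in the appendix. The limiting returns per episode, rounded to one decimal, are as follows.

| RLSVI | Dithered RLSVI-IS | Uniform actions | Any $\gamma$-clipping |
|---|---|---|---|
| 101.0 | 80.7 | 50.0 | 22.8 |

## 6 Discussion

Under a floor, RLSVI's implicit ASPs can be the wrong quantities to approximate. In our examples, the loss comes from reproducing what RLSVI would do after actions that it would almost never choose. Replacing the indicator weights of RLSVI-IS by the weights in (2) avoids this and keeps the ASPs explicit.

Our results are worst-case statements and do not predict behavior on a particular clinical testbed. They concern the usual maximum backup, and do not cover backups that anticipate the floor. Theorem 1 uses the largest per-step distance; in its MDP, a large discrepancy at one step suffices for high reward. Theorems 2 and 3 are asymptotic in $N$, and Theorem 3(b) bounds only the lower limit. The exact price for small $S$ and $H^{-2}\lesssim\gamma\lesssim H^{-1}\log H$ remains open.

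## References

D. Burton and Ph. L. Toint. On an instance of the inverse shortest paths problem. *Mathematical Programming*, 53:45–61, 1992.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

P. A. Ortega, M. Kunesch, G. Delétang, et al. Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

I. Osband, B. Van Roy, and Z. Wen. Generalization and exploration via randomized value functions. *ICML*, 2016.

M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling and approximate inference. *NeurIPS*, 2019.

C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. *NeurIPS*, 2022.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

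S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

D. Russo. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*, 2019.

G. Swamy, S. Choudhury, J. A. Bagnell, and Z. S. Wu. Sequence model imitation learning with unobserved contexts. *NeurIPS*, 2022.

Z. Xu, I. Yan, and S. A. Murphy. An adaptation of RLSVI with explicit action sampling probabilities. Manuscript.

J. Yao, E. Brunskill, W. Pan, S. Murphy, and F. Doshi-Velez. Power constrained bandits. *Machine Learning for Healthcare*, 2021.

## A Proofs

### A.1 Proof of Proposition 1

We claim that, given $\mathcal D_{i,h}$ and the set of surviving indices, the survivors are independent draws from (1) conditioned on agreeing with the first $h-1$ actions. This holds at $h=1$.

The action at step $h$ depends on the survivors only through their votes. Given those votes and the action, the particles that voted for it are independent and have the further conditioned law. Refilling produces the same law. The next state gives no further information about the particles, so the claim follows by induction.

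Hence $\mathbb E[\hat p\mid\mathcal D_{i,h}]=p_{i,h}$. Truncation gives values at least $\gamma$ and moves $\hat p$ by at most $\gamma$. Taking conditional expectations completes the proof. ∎

### A.2 Proof of Proposition 2

Call a draw $\theta$ *correct* if it votes for an optimal action at every reachable step and state.

**Lemma 2.** *Suppose the data come from a $\gamma$-floored algorithm in a tabular MDP, or from RLSVI in a deterministic MDP. Then a fresh draw in episode $i$ is correct with probability tending to one.*

*Proof.* It suffices to show that all counts tend to infinity almost surely. The strong law for empirical transitions and backward induction in (1) then give $\theta\to Q^*$ in probability on all edges. Under a floor, every edge has a visit probability bounded below in each episode, so its count diverges.

For RLSVI, we use induction on the step $h$. Fix an edge $e$ at step $h$ and an integer $n$. Consider an episode in which $n_e\le n$ and every edge at an earlier step has count at least $\kappa$. Suppose that $Z_e\ge z$ and $|Z_f|\le1$ for all $f\ne e$.

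Unrolling (1) along a path through $e$ shows that the sampled initial value is at least
$$2^{-H}\sigma z/\sqrt{n+\kappa}-H\lambda^{-1/2}.$$
If the greedy path avoided $e$, unrolling along that path would bound the same value by $H(1+\lambda^{-1/2})$. For a large constant $z$, the greedy path therefore uses $e$. This event has probability bounded below, so the conditional Borel–Cantelli lemma shows that $n_e$ eventually exceeds $n$. ∎

The expected regret of an episode is the expected sum of the gaps of its edges. By Lemma 2, all $M$ particles are correct with probability $1-o(1)$. On that event, (2) gives every suboptimal action probability $\gamma$. The expected regret is thus at most $\gamma H\Delta+o(1)$. ∎

### A.3 Proof of Lemma 1

Here $C$ denotes quantities polynomial in $S,H$ for fixed $\lambda,\sigma$. Since $q_i(u)$ is a sum over at most $2^H$ paths, it suffices to treat a complete path $\tau$. Write $J=J_i(\tau)$ and $m_e=n_e+\kappa$.

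**Change of variables.** Define $y_e$ using the true successor of $e$. This does not change (1) when $n_e=0$. Put $w_e=\theta_e-y_e$. Then $\theta$ is the optimal action-value function for rewards $r+w$, so its greedy path is a longest path for these weights. Moreover,
$$\sigma Z_e=\sqrt{m_e}\,w_e+\kappa y_e/\sqrt{m_e}. \tag{7}$$
Each $y_e$ depends only on coordinates of $w$ at later steps. The Jacobian is therefore triangular, and $w$ has density
$$\prod_e\sqrt{\frac{m_e}{2\pi\sigma^2}}\ \exp\big(-\|Z(w)\|^2/2\big).$$

**Truncation.** Let $w$ be feasible for $\tau$. Set $\tilde w_e=\min\{w_e^+,H\}$ on $\tau$ and $\tilde w_e=-\min\{w_e^-,H\}$ off $\tau$. For any other path $\tau'$,
$$\tilde w(\tau)-\tilde w(\tau')=\sum_{e\in\tau\triangle\tau'}|\tilde w_e|\ge\min\{H,\,w(\tau)-w(\tau')\}\ge r(\tau')-r(\tau).$$
So $\tilde w$ is feasible, and $|\tilde w_e|\le\min\{|w_e|,H\}$. In particular, there is a minimizer $w^*$ that is bounded by $H$, nonnegative on $\tau$ and nonpositive elsewhere. Since $\sum_en_e\le Hi$, we have $J\le H^3i$.

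**Lower bound on $q_i(\tau)$.** Consider the box in which $w_e-w_e^*$ lies in $(0,m_e^{-1/2})$ on $\tau$ and in $(-m_e^{-1/2},0)$ off $\tau$. Throughout this box, $\tau$ is the unique longest path and $|y_e|\le C$. By (7), $\sigma\|Z\|\le\sqrt J+C$. The box has volume $\prod_em_e^{-1/2}$, so integrating the density gives
$$-2\sigma^2\log q_i(\tau)\le(\sqrt J+C)^2+C\le J+C\sqrt i .$$

**Upper bound on $q_i(\tau)$.** Suppose $\tau$ is the greedy path and $\sigma\|Z\|\le\sqrt J$. Backward induction in (1) gives
$$|y_e|\le H(1+\sigma\|Z\|/\sqrt\kappa)\le C\sqrt i.$$
By (7),
$$\sqrt{m_e}\,|\tilde w_e|\le\min\Big\{H\sqrt{m_e},\ \sigma|Z_e|+\frac{\kappa|y_e|}{\sqrt{m_e}}\Big\}\le\sigma|Z_e|+\sqrt{H\kappa|y_e|}.$$
Since $\tilde w$ is feasible, $\sigma\|Z\|\ge\sqrt J-Ci^{1/4}$. This inequality is trivial when $\sigma\|Z\|>\sqrt J$, so it holds whenever $\tau$ is greedy.

A standard Gaussian vector in dimension $d$ satisfies $\mathbb P(\|Z\|\ge\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$. Here $d\le2SH$, and hence
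$$-2\sigma^2\log q_i(\tau)\ge(\sqrt J-Ci^{1/4})_+^2\ge J-Ci^{3/4}.\qquad∎$$

### A.4 Proof of Theorem 1

Set
$$\ell=\lceil\gamma^{-1}\log(1/\delta)\rceil,\quad\beta=\gamma^{\ell+1},\quad T=\lceil\gamma^{-1}\log(4H^3/\beta)\rceil,\quad W=H-\ell-1-T.$$
For $H\ge H_0$, with $H_0$ of the stated order, we have $W\ge(1-\delta)H$. Fix a $\gamma$-floored algorithm.

**Counts.** Given the past, each edge in the first $\ell+1$ steps is used with probability at least $\beta$. The edge $e^\dagger$ is used with probability at most $(1-\gamma)^T\le\beta/(4H^3)$. By Azuma's inequality, except with probability $4He^{-\sqrt i/2}$,
$$n_e\ge\beta i-2i^{3/4}\ \text{ at steps at most }\ell+1,\qquad n_{e^\dagger}\le\frac{\beta i}{4H^3}+i^{3/4}.$$

**RLSVI's implicit ASP rules out recovery.** Assume these count bounds. Let $u$ be any prefix of length $\ell$ containing a slip. Some extension of $u$ uses $e^\dagger$, and every path through $e^\dagger$ has return zero. By (5),
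$$J_i(u)\le H^2n_{e^\dagger}\le\frac{\beta i}{4H}+H^2i^{3/4}.$$
For any extension of $u0$, replacing its first $\ell+1$ actions by zeros increases the return by one. This changes at most $2H$ edges, all at steps at most $\ell+1$. By (4),
$$J_i(u0)\ge\frac{\beta i}{2H}-i^{3/4}.$$
Let $\varepsilon_i=\mathbb E[\mathbb 1\{\text{slip}\}\,p_{i,\ell+1}(0)]$. Lemma 1 gives, for some $C_1$ polynomial in $H$,
$$\varepsilon_i\le4He^{-\sqrt i/2}+\exp\Big(-\frac{\beta i/(4H)-C_1i^{3/4}}{2\sigma^2}\Big).$$
For $i\ge(8HC_1/\beta)^4$, the second term is at most $e^{-\beta i/(16H\sigma^2)}$. Using $\varepsilon_i\le1$ for smaller $i$, we obtain $\sum_i\varepsilon_i\le H^C$.

**Reward.** An episode earns at most $H$, and earns nothing unless it avoids slipping or recovers. It avoids slipping with probability at most $(1-\gamma)^\ell\le\delta$. Therefore
$$v_N\le\delta+\frac{H^C}N+\frac1N\sum_{i=1}^N\mathbb E\big|b_{i,\ell+1}(0)-p_{i,\ell+1}(0)\big|.$$
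By Jensen's inequality, the last term is at most $\sqrt{\mathcal E_N/2}$, which proves (6). For a $\gamma$-clipping it is at most $\gamma$, which proves the first claim in (a).

**The remaining claims.** An algorithm that recovers with probability at least $x$ earns at least $xW\ge(x-\delta)H$ per episode. This proves the second claim in (a) and the claim about uniform actions. The other claims in (b) follow from Lemma 2, since a correct particle votes against slipping and for recovery.

For (c), truncate $p_{i,\ell+1}(0)$ to $[x,1-\gamma]$ in state $B$, and truncate $p$ to $[\gamma,1-\gamma]$ everywhere else. Every probability changes by at most $x$, and recovery has probability at least $x$. ∎

### A.5 Proof of Theorem 2

**Construction.** Choose integers $g,T\ge1$ and $K=2^k$ such that
$$\gamma g\le\frac1{15},\qquad240g^3\eta\le1,\qquad\text{where }\eta=\min\Big\{\frac1{KT},(1-\gamma)^T\Big\}. \tag{8}$$
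A *block* has $L=2g+k+T$ steps and starts in $G$. Each action entry below gives the next state and the reward.

| Step in block | State | Action 0 | Action 1 |
|---|---|---|---|
| $1,\dots,g$ | $G$ | $G,\ 1$ | $B,\ 0$ |
| $g+1,\dots,L$ | $G$ | $G,\ 1$ | $G,\ 0$ |
| $2,\dots,g$ | $B$ | $G,\ 1$ | $B,\ 1$ |
| $g+1,\dots,2g$ | $B$ | $G,\ 1$ | $B,\ 0$ |

At step $2g+1$, state $B$ is the root of a binary tree of depth $k$. Each of its $K$ leaves begins a corridor of $T$ steps. In a corridor, action 0 moves to $G$ and action 1 continues, except that both actions move to $G$ at the last step. All tree and corridor edges have reward one. Call the $K(T+1)$ edges from corridors to $G$ *exits*.

Concatenate $\lfloor H/L\rfloor$ blocks, and fill the remaining steps using the second row of the table. There are at most $K+1$ states per step. Every state has an action with reward one, so all gaps are at most one. Only the all-zero action sequence earns $H$. The MDP is thus in $\mathcal M(K+1,H)$.

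We will prove that every $\gamma$-clipping has
$$\rho\ge\lfloor H/L\rfloor\,\gamma g^2/10. \tag{9}$$
All paths meet at block boundaries. A path is therefore longest exactly when each of its pieces is longest, and $J_i$ is additive over blocks. Whether an action is forced depends only on the prefix within the current block. Fix one block, and let $J_i$ now denote its cost. All asymptotic statements below hold almost surely.

**Step 1: a cheap explanation always exists.** At step $t$ of the block, name the edges
$$z_t=(G,0),\qquad f_t=(G,1),\qquad c_t=(B,1),\qquad d_t=(B,0).$$
By the argument for (F3), the first action 1 in the block is eventually forced. Given $\mathcal D_i$, it occurs at step $j$ with probability $\gamma(1-\gamma)^{j-1}+o(1)$. By (F1), eventually
$$n_{z_t}\ge i/2\quad(t\le2g),\qquad n_{f_j}\ge\gamma i/2\quad(j\le g). \tag{10}$$

An episode reaches the tree with probability at most $\gamma g+o(1)$, and it uses at most one exit. The exit given by action 1 at the end of a corridor requires $T$ further specified actions. Together these facts show that the least visited exit has count at most $(\gamma g\eta+o(1))i$.

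Consider a prefix $u=0^{j-1}1^{t-j}$ with $j\le g$ and $j<t\le2g$. Every path through an exit loses at least $g+1$ in the block. For each exit, some extension of $u$ passes through it and loses exactly $g+1$. By (5) and (8),
$$J_i(u)\le(g+1)^2(\gamma g\eta+o(1))\,i\le(\gamma/60+o(1))\,i. \tag{11}$$

**Step 2: many episodes remain in $B$.** We prove by induction on $t=2,\dots,2g$ that
$$\liminf_{i\to\infty}n_{c_t}/i\ge\gamma t/20. \tag{12}$$
Assume (12) at all earlier steps, which is vacuous for $t=2$. Let $I_t$ be the set of integers in $[t/4,t/2]$. Then $I_t\subseteq\{1,\dots,g\}$ and $|I_t|\ge(t-1)/4\ge t/8$.

Take $j\in I_t$ and $j<t'\le t$, and put $u=0^{j-1}1^{t'-j}$. Any extension of $u0$ gains at least one if its first $t'$ actions are replaced by zeros. The two paths differ in the edges
$$f_j,\quad c_{j+1},\dots,c_{t'-1},\quad d_{t'},\quad z_j,\dots,z_{t'}.$$
Suppose $n_{d_{t'}}\ge\gamma i/20$. Use (10), the induction hypothesis, and $\sum_{j<v<t}1/v\le\log4$. For large $i$, the sum of $i/n_e$ over the listed edges is at most
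$$\frac2\gamma+\frac{28}\gamma+\frac{20}\gamma+4g\le\frac{51}\gamma .$$
By (4), $J_i(u0)\ge\gamma i/51$. Comparing with (11) shows that action 0 is forced after $u$ unless $n_{d_{t'}}<\gamma i/20$.

Among the first $N$ episodes, at least $|I_t|\gamma(1-\gamma g)N-o(N)$ take their first action 1 in the block at a step in $I_t$. Each uses $c_t$ unless it returns to $G$ by step $t$. We count these returns in two groups.

- Returns through an edge whose current count is below $\gamma i/20$ number at most $t(\gamma N/20+1)$, since each use increases that count.
- All other returns are eventually forced. By (F1) and (F2), they number at most $|I_t|\gamma\cdot2g\gamma\,N+o(N)$.

Consequently,
$$\liminf_{i\to\infty}\frac{n_{c_t}}i\ge\gamma\Big(|I_t|(1-3\gamma g)-\frac t{20}\Big)\ge\gamma\Big(\frac t8\cdot\frac45-\frac t{20}\Big)=\frac{\gamma t}{20}.$$
This proves (12).

Every episode using $c_{2g}$ receives zero reward at steps $g+1,\dots,2g$ of the block. Applying (12) with $t=2g$, summing over blocks and using Fatou's lemma proves (9).

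**Step 3: parameters.** For (a), let $\mu=\min\{H,\sqrt S,1/\gamma\}$. We need $\rho\ge c\gamma H\mu$. If $\mu<40$, the one-state MDP with rewards $1$ and $0$ suffices, since it has $\rho\ge\gamma H$.

Otherwise, take $g=T=\lfloor\mu/40\rfloor$, and let $K$ be the power of two in $[240g^2,480g^2)$. Then (8) holds and $K+1\le S$. Also $k\le9g$, so $L\le12g\le H$. By (9),
$$\rho\ge\gamma Hg/240\ge\gamma H\mu/19200 .$$

For (b), take $K=1$, $g=\lfloor1/(15\gamma)\rfloor$ and $T=\lceil3\gamma^{-1}\log(1/\gamma)\rceil$. Then $\eta\le\gamma^3$, so (8) holds. Moreover, $g\ge1/(30\gamma)$ and $L\le4\gamma^{-1}\log(1/\gamma)\le H$. By (9), $\rho\ge H/(72000\log(1/\gamma))$. ∎

### A.6 Proof of Theorem 3

**Part (a).** Given $\mathcal D_i$, couple the algorithm's episode with an RLSVI episode based on the same data. While their histories agree, their next actions can be coupled to differ with probability at most $\gamma$. The episodes thus differ with probability at most $\gamma H$. By Lemma 2, the RLSVI episode has expected regret $o(1)$. Returns lie in $[0,H]$, and the claim follows.

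**Part (b).** Let $\tau^*$ be the optimal path. Every other path loses at least one. Let $e_h$ be the edge that takes the other action from the state of $\tau^*$ at step $h$.

By (F2) and (F3), an episode leaves $\tau^*$ with conditional probability at most $\gamma H+o(1)$. Hence, almost surely, for large $i$,
$$n_e\ge i/2\quad(e\in\tau^*),\qquad n_{e_h}\le(\gamma H+o(1))i .$$
Two or more forced actions occur with conditional probability at most $\gamma^2H^2/2+o(1)\le\gamma/8+o(1)$.

Call an episode *single* if it has exactly one forced action. For large $i$, this action is its first departure from $\tau^*$, say through $e_h$. Let $\tau$ be its path and let $u$ be its first $h$ actions. By (5) and the bound on gaps,
$$J_i(\tau)\le J_i(u)+Hi^{4/5}\le n_{e_h}+Hi^{4/5}\le2\gamma Hi. \tag{13}$$

**Step 1: for large $i$, this path contains no $e_k$ with $k>h$.** Suppose it does. Take a minimizer $w$ for $J_i(\tau)$ that is nonnegative on $\tau$ and nonpositive elsewhere, as in A.3. By Cauchy–Schwarz and (13),
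$$\sum_{e\in\tau^*}|w_e|\le\sqrt{2\gamma Hi\cdot2H/i}=2H\sqrt\gamma<1. \tag{14}$$
Let $w'$ agree with $w$ before step $k$ and vanish from step $k$ on. Following $\tau^*$ from step $k$ would improve $\tau$ by at least one. By (4) and (F1), the cost of $w'$ is therefore at most $J_i(\tau)-c'i$, for a constant $c'>0$.

Let $\pi$ be a longest path for $r+w'$. We claim that it shares a state with $\tau$ at some step $j\in\{h+1,\dots,k\}$. If not, then $\pi\ne\tau^*$, because $\tau^*$ and $\tau$ meet at step $k$. Also, all positive entries of $w'$ on $\pi$ lie among the first $h-1$ edges of $\tau$, which belong to $\tau^*$. By (14),
$$(r+w')(\tau^*)-(r+w')(\pi)\ge1-\sum_{e\in\tau^*}|w_e|>0,$$
a contradiction.

The first $j-1$ edges of $\tau$ form a longest path to the shared state under $r+w$, and hence under $r+w'$. Substituting them into $\pi$ gives a longest path for $r+w'$ that extends $u$. Thus $J_i(u)\le J_i(\tau)-c'i$, which contradicts (13) for large $i$.

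**Step 2: summing the losses.** By Step 1, the edge $e_h$ is eventually used only as a first departure or in an episode with several forced actions. So $n_{e_h}\le(9\gamma/8+o(1))i$, and (13) improves to $J_i(\tau)\le2\gamma i$.

Let $X_i$ indicate that episode $i$ is single. Let $\tau_i$ be its path, and put
$$\mathrm{reg}_i=r(\tau^*)-r(\tau_i),\qquad \nu_i=\sum_{e\in\tau_i}1/n_e.$$
By (4), for large $i$,
$$X_i\,\mathrm{reg}_i\le X_i\sqrt{2\gamma i\,(\nu_i+2H/i)} .$$
Start the following sums after all counts are positive. There are at most $2SH$ edges, and each contributes at most a harmonic sum, so $\sum_{i\le N}\nu_i\le2SH(1+\log N)$. By (F1) and summation by parts, $\sum_{i\le N}X_i/i\le(\gamma H+o(1))\log N$. Cauchy–Schwarz gives
$$\sum_{i\le N}\frac{X_i\,\mathrm{reg}_i}i\le\Big(\sum_{i\le N}\frac{X_i}i\Big)^{1/2}\Big(2\gamma\sum_{i\le N}\Big(\nu_i+\frac{2H}i\Big)\Big)^{1/2}+O(1)\le\big(\gamma H\sqrt{8S}+o(1)\big)\log N .$$

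Episodes with several forced actions contribute at most $(\gamma H/8+o(1))\log N$ to $\sum_{i\le N}\mathrm{reg}_i/i$. Episodes with none eventually have zero regret. Since $\sqrt8+1/8<3$, almost surely
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{i\le N}\frac{\mathrm{reg}_i}i\le3\gamma H\sqrt S .$$
These averages are bounded, so the reverse Fatou lemma gives the same bound for their expectations. Finally, summation by parts shows that the lower limit of ordinary averages is at most the upper limit of logarithmic averages. Hence $\rho\le3\gamma H\sqrt S$. ∎
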